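# A SMOOTHNESS THRESHOLD FOR GENERIC TURNPIKES OF QUASI-PERIODIC VARIATIONAL PROBLEMS WITH TYPICAL FREQUENCIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational problems whose integrand is quasi-periodic in time with $d\ge2$ frequencies. The integrand is smooth, satisfies standard growth conditions and has a positive definite Hessian in the velocity. It need not be convex in the state. We ask whether, after adding a generic $C^r$ potential with the same frequencies, all approximate solutions follow one trajectory outside a set of times of arbitrarily small density. For almost every frequency vector and each integer $r$ with $1\le r\le d-1$, we prove that this is so for every such integrand. For almost every frequency vector, $r\ge d$ and state dimension at least two, we give an integrand for which it fails on an open set of potentials. Another example shows that the exceptional times cannot in general be removed, even by a uniformly small perturbation.

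2020 *Mathematics subject classification*: primary 49J99, 37J51; secondary 54E52.
*Keywords and phrases*: Approximate solution, generic property, quasi-periodic integrand, turnpike property.

## 1. Introduction and main results

This paper concerns the problems

$$\text{(P)}\qquad \int_{T_1}^{T_2} f(t,z(t),z'(t))\,dt\to\min,\qquad z(T_1)=x,\quad z(T_2)=y,$$

where $z:[T_1,T_2]\to\mathbb R^n$ is absolutely continuous. An admissible curve whose integral is within $\delta$ of the infimum is a *$\delta$-approximate solution*. For $\delta=0$ it is a *minimizer*. A curve defined on $\mathbb R$ is an *entire minimizer* if it is a minimizer on each compact interval. We write $B(K)=\{x\in\mathbb R^n:|x|\le K\}$.

The integrand $f$ has the *turnpike property* if there is a bounded curve $X_f$ as follows. For each $K,\epsilon>0$ there are $\delta,L>0$ such that every $\delta$-approximate solution on $[T_1,T_2]\subset[0,\infty)$ with endpoints in $B(K)$ is within $\epsilon$ of $X_f$ on $[T_1+L,T_2-L]$. Zaslavski characterized this property in [16], and a stronger one, (STP), in [18]. One of his conditions is the following.

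(P3) For each $K,\epsilon>0$ there are $\gamma,l>0$ such that every $\gamma$-approximate solution on an interval of length $l$, with endpoints in $B(K)$, comes within $\epsilon$ of $X_f$ at some time.

He also showed that the turnpike property is generic among all nonautonomous integrands [14, 17]. There the perturbation may depend on time arbitrarily, so these results give no information on a prescribed class of time dependence.

For autonomous and time-periodic Lagrangians, genericity with respect to potentials has been studied since the work of Mañé [9]; see [1]. Du, Su and Thieullen [5] recently proved that, on closed manifolds, the Aubry set is $C^2$-generically one hyperbolic periodic orbit or equilibrium. For random forcing, uniqueness and attraction of the entire minimizer were obtained in [6, 7, 8], using independence in time. We study quasi-periodic integrands, where neither periodicity nor independence is available. We know of no earlier generic turnpike theorem for them without convexity in the state.

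Let $d\ge2$, and let $\operatorname{mes}$ be the Haar probability measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Throughout, $\omega\in\mathbb R^d$ satisfies $k\cdot\omega\ne0$ for all $k\in\mathbb Z^d\setminus\{0\}$, and $F\in C^\infty(\mathbb T^d\times\mathbb R^n\times\mathbb R^n)$ satisfies the following assumptions.

(A.i) $F_{uu}(\theta,x,u)$ is positive definite everywhere.

(A.ii) $F(\theta,x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$, where $a>0$ and $\psi\ge0$ increases to $\infty$.

(A.iii) $|F_x|+|F_u|\le\psi_0(|x|)(1+|F|)$ for an increasing function $\psi_0$.

For an integer $r\ge0$, let $\mathcal V^r$ be the Banach space of $C^r$ functions $V:\mathbb T^d\times\mathbb R^n\to\mathbb R$ whose derivatives of order at most $r$ are bounded. The norm $\|V\|_r$ is the largest of their supremum norms. For $V\in\mathcal V^1$ and a *phase* $\theta\in\mathbb T^d$, put

$$f^V_\theta(t,x,u)=F(\theta+t\omega,x,u)+V(\theta+t\omega,x).$$

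For this integrand, $I^V_\theta(T_1,T_2,z)$ denotes the integral in (P), called the *action*, and $U^V_\theta(T_1,T_2,x,y)$ denotes its infimum.

We say that $F+V$ has the *essential turnpike property*, or (ETP), if there is a bounded, almost everywhere continuous function $X:\mathbb T^d\to\mathbb R^n$ as follows. For each $K,\epsilon>0$ there are $\delta,L>0$ and a closed set $E\subset\mathbb T^d$ with $\operatorname{mes}E<\epsilon$ such that, for every phase $\theta$, every $\delta$-approximate solution $v:[T_1,T_2]\to\mathbb R^n$ for $f^V_\theta$ with endpoints in $B(K)$ satisfies

$$|v(t)-X(\theta+t\omega)|\le\epsilon\quad\text{whenever } t\in[T_1+L,T_2-L]\text{ and }\theta+t\omega\notin E. \tag{1.1}$$

The exceptional times depend neither on $v$ nor on the interval. By unique ergodicity, they occupy a fraction less than $\epsilon$ of every sufficiently long interval. The next two propositions are proved in Section 3.

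**PROPOSITION 1.1.** *Let $V\in\mathcal V^1$ and let $F+V$ have* (ETP).

(i) *For $\theta$ in a residual set of full measure, $f^V_\theta$ has exactly one bounded entire minimizer.*

(ii) *For every $\theta$, the integrand $f^V_\theta$ has property* (P3)*, with $X_f$ any bounded entire minimizer.*

(iii) *There is a continuous function $\varphi$ on $\mathbb T^d\times\mathbb R^n$ such that*
$$U^V_\theta(-T,0,y,x)-U^V_\theta(-T,0,y,0)\to\varphi(\theta,x)\quad\text{as }T\to\infty,$$
*uniformly in $\theta$ and in bounded $x,y$.*

By (iii), the value functions approach a single quasi-periodic function, up to functions of time alone. This is a quasi-periodic form of the "one force, one solution" principle of [6, 7].

For scalar states, genericity follows from the order of the real line.

**PROPOSITION 1.2.** *If $n=1$ and $r\ge1$, then $F+V$ has* (ETP) *for all $V$ in a dense $G_\delta$ subset of $\mathcal V^r$.*

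In higher dimensions, smoothness and arithmetic both matter. Put
$$\operatorname{sep}(T)=\min\{|t\omega-m|:\ |t|\le T,\ m\in\mathbb Z^d\setminus\{0\}\},$$
and consider the following conditions.

(D$_\tau$) There is $c>0$ such that $|k\cdot\omega|\ge c|k|^{-\tau}$ for all $k\in\mathbb Z^d\setminus\{0\}$.

(N) $\limsup_{T\to\infty}T^{1/(d-1)}\operatorname{sep}(T)>0$.

Condition (N) says that $(\omega_2/\omega_1,\dots,\omega_d/\omega_1)$ is not singular in the sense of Khintchine. Almost every $\omega$ satisfies (N) [2, Chapter V], and almost every $\omega$ satisfies (D$_\tau$) for all $\tau>d-1$. Our main result is the following.

**THEOREM 1.3.** *Let $\omega$ satisfy* (N) *and* (D$_\tau$) *for some $\tau$, and let $r$ be an integer with $1\le r\le d-1$. Then, for every $n$ and every $F$ satisfying* (A.i)–(A.iii)*, the set of $V\in\mathcal V^r$ such that $F+V$ has* (ETP) *is a dense $G_\delta$ subset of $\mathcal V^r$.*

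**THEOREM 1.4.** *Let $n\ge2$, and let $\omega$ satisfy* (D$_\tau$) *with $\tau<d$. There is an $F$ satisfying* (A.i)–(A.iii) *with the following property. For all sufficiently small $V\in\mathcal V^d$ and all $\theta$, the integrand $f^V_\theta$ has two bounded entire minimizers $x_\pm$ with $|x_+(t)-x_-(t)|\ge1$ for all $t$. In particular, $F+V$ does not have* (ETP).

Thus, for almost every $\omega$, for $n\ge2$ and for integers $r\ge1$, property (ETP) is $C^r$-generic for all $F$ if and only if $r\le d-1$. We do not treat fractional smoothness. Our last theorem shows that the set $E$ in (1.1) cannot be omitted.

**THEOREM 1.5.** *For each $n\ge1$ there is an $F$ satisfying* (A.i)–(A.iii) *such that, whenever $V\in\mathcal V^1$ and $\|V\|_0\le2^{-8}$, none of the integrands $f^V_\theta$ has the turnpike property. In particular, none has* (STP).

The number $d-1$ arises as follows. Under (N), suitable orbit segments of length $L$ have embedded tubular neighborhoods of radius about $L^{-1/(d-1)}$. A $C^r$-bounded potential supported there can change actions by about $L^{1-r/(d-1)}$. When $r=d-1$ this is bounded, and a single small perturbation does not suffice.

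In Section 4 we show that a perturbation of size $O(\gamma\log(1/\gamma))$ lowers by $\gamma$ the cost of exchanging the endpoints of two long minimizers. We then add $O(1/\gamma)$ almost orthogonal perturbations at different scales. Sections 5 and 6 pass from a small exchange cost to uniqueness at most phases.

Several ingredients have precedents. The exchange cost is a finite-time analogue of Mather's pseudometric [10]. Orthogonality across scales is the idea of Roth's discrepancy bound [11]. Forcing all minimizers through a narrow place, and using concavity in a linear parameter, come from the random theory [6, 7]. Independent bumps on the torus of phases are used for a similar purpose in [3].

## 2. Auxiliary results

Fix $A>0$. In this section all potentials satisfy $\|V\|_1\le A$. Constants may depend on $F,\omega,A$, but not on $V$ or $\theta$, and we omit these indices when they are clear.

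The *defect* of a curve $v$ on $[p,q]$ is $\operatorname{def}(v)=I(p,q,v)-U(p,q,v(p),v(q))$. Restriction to a subinterval does not increase it. We begin with a uniform version of standard bounds; compare [15].

**PROPOSITION 2.1.** *There is $R>0$, and for each $K>0$ there are $S(K)\ge K$, $L_0(K)$, $\Lambda(K)$ and a modulus of continuity, such that the following hold when $q-p\ge1$.*

(a) *Every $1$-approximate solution on $[p,q]$ with endpoints in $B(K)$ has this modulus of continuity and stays in $B(S(K))$. It lies in $B(R)$ on $[p+L_0(K),q-L_0(K)]$.*

(b) *Minimizers exist. Those with endpoints in $B(K)$ are $C^2$, solve the Euler equation and satisfy $|v'|+|v''|\le\Lambda(K)$.*

(c) *$U^V_\theta(p,q,x,y)$ is $\Lambda(K)$-Lipschitz in each of $x,y\in B(K)$. For fixed $p,q$ it is continuous in $(\theta,V,x,y)$, with the uniform norm on $V$.*

PROOF. Put $c_*=\max|F(\cdot,0,0)|+A$. Comparison with a curve that rests at the origin gives $U(p,q,x,y)\le C_K+c_*(q-p)$ for $x,y\in B(K)$. Choose $K_0$ with $\psi(K_0)\ge a+A+c_*+1$. We may assume that $K\ge K_0$.

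Let $v$ be as in (a). An interval on which $|v|\ge K_0$, and at whose ends $|v|\le K$, has length at most $C_K+1$. Hence each unit subinterval lies in an interval of length at most $2C_K+3$ at whose ends $|v|\le K$. On that interval the action is bounded, and so is $\int\psi(|v'|)|v'|$. This gives $S(K)$ and the modulus of continuity. Applying the length bound with $S(K)$ in place of $K$, we see that $v$ visits $B(K_0)$ within time $C_{S(K)}+2$ of each end. So we may take $R=S(K_0)$ and $L_0(K)=C_{S(K)}+3$.

Minimizers exist by Tonelli's theorem. By (A.iii) and the Tonelli–Morrey theorem they satisfy the Euler equation in integral form; see [4, Chapter 16] for both theorems. On a unit interval the action is bounded. Therefore the momentum $F_u$ has uniformly bounded variation there, and it is bounded at some time. Hence it is bounded. Now $F(\theta,x,u)-F(\theta,x,0)\le F_u\cdot u$ and (A.ii) bound $v'$, and (A.i) gives the rest of (b).

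For the Lipschitz bound in (c), correct a minimizer by a linear function on the first or last unit interval. Continuity holds because the positions and velocities of minimizers are uniformly bounded. □

We take $\Lambda(K)$ increasing in $K$ and write $S=S(R)$, $\Lambda=\Lambda(S)$. Bounded entire minimizers lie in $B(R)$. Put

$$Z(\theta,V)=\{x(0):x\text{ is a bounded entire minimizer for }f^V_\theta\},\qquad \Gamma(V)=\int_{\mathbb T^d}\operatorname{diam}Z(\theta,V)\,d\theta .$$

**PROPOSITION 2.2.** *Let $\theta_j\to\theta$ and $\|V_j-V\|_0\to0$. Let $v_j:[-j,j]\to\mathbb R^n$ be uniformly bounded $(1/j)$-approximate solutions for $f^{V_j}_{\theta_j}$. Then each limit point of $v_j(0)$ lies in $Z(\theta,V)$. Consequently $Z(\theta,V)$ is nonempty and compact, $\operatorname{diam}Z$ is upper semicontinuous, and $\Gamma$ is upper semicontinuous on $\mathcal V^r$ for $r\ge1$.*

PROOF. Pass to a subsequence along which $v_j(i)\to z_i$ for every integer $i$, with $z_0$ the given limit point. Proposition 2.1(c) gives
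$$U(-i,0,z_{-i},z_0)+U(0,i,z_0,z_i)=U(-i,i,z_{-i},z_i)\qquad(i\ge1).$$
So some minimizer from $z_{-i}$ to $z_i$ passes through $z_0$ at time $0$. These minimizers are bounded in $C^2$. A subsequence converges locally in $C^1$ to a bounded entire minimizer. The statements on $Z$ follow, and Fatou's lemma gives the statement on $\Gamma$. □

**PROPOSITION 2.3.** *$F+V$ has* (ETP) *if and only if $\Gamma(V)=0$. In particular, such potentials form a $G_\delta$ subset of $\mathcal V^r$ for each $r\ge1$.*

PROOF. Inequality (1.1) with $K=R$ gives $\operatorname{diam}Z\le2\epsilon$ outside $E$. Hence (ETP) implies $\Gamma(V)=0$.

Conversely, suppose that $\Omega=\{\theta:\operatorname{diam}Z(\theta,V)=0\}$ has full measure. Choose any $X(\theta)\in Z(\theta,V)$. By Proposition 2.2, $X$ is continuous at each point of $\Omega$. Given $K,\epsilon$, take a compact set $\Omega'\subset\Omega$ with $\operatorname{mes}\Omega'>1-\epsilon$.

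We claim that (1.1) holds for some $j$ with $\delta=1/j$, $L=j$ and $E=\{\operatorname{dist}(\cdot,\Omega')\ge1/j\}$. Otherwise, shifting time, we obtain phases $\theta_j$ and curves $v_j$ as in Proposition 2.2, with $|v_j(0)-X(\theta_j)|>\epsilon$ and, along a subsequence, $\theta_j\to\theta\in\Omega'$. But then both $v_j(0)$ and $X(\theta_j)$ tend to $X(\theta)$. □

The *exchange cost* of two curves $x,y$ on $J=[p,q]$ is
$$\begin{aligned}D(J;x,y)={}&U(p,q,x(p),y(q))+U(p,q,y(p),x(q))\\&-U(p,q,x(p),x(q))-U(p,q,y(p),y(q)).\end{aligned}$$
It depends only on the four endpoints. If $q-p\ge1$, it is $2\Lambda(K)$-Lipschitz in each of them on $B(K)$.

**PROPOSITION 2.4.** *Let $x,y$ be curves of finite action on $J=[p,q]$, with values in $B(K)$.*

(a) *If $J'\subset J$ is an interval, then $D(J;x,y)\le D(J';x,y)+\operatorname{def}(x)+\operatorname{def}(y)$.*

(b) *If $q-p\ge2$, then $D(J;x,y)\le2\Lambda(K)\min_J|x-y|+\operatorname{def}(x)+\operatorname{def}(y)$.*

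(c) *Let $x$ be a minimizer and let $p+1\le p'<q'\le q-1$. Let $\hat x$ have the endpoints of $y$, coincide with $x$ on $[p',q']$, and be a minimizer on $[p,p']$ and on $[q',q]$. Then*
$$I(p,q,\hat x)\le I(p,q,y)+D([p,p'];x,y)+D([q',q];x,y).$$

(d) *Let $x$ be a minimizer for $V$, and $y$ a $\kappa$-approximate solution for $V+G$, at the same phase $\theta$. If $q-p\ge1$, or if the two curves have the same endpoints, then*
$$\int_p^q[G(\theta+t\omega,y)-G(\theta+t\omega,x)]\,dt\le\kappa+2\Lambda(K)\bigl(|x-y|(p)+|x-y|(q)\bigr).$$

PROOF. For (a), use the two competitors that switch optimally from one curve to the other on $J'$. For (b), take $J'$ of length $1$ with one end at a time where $|x-y|$ is least. The exchange cost vanishes when the two endpoints at that end coincide, so the Lipschitz bound applies.

For (c), define $\hat y$ in the same way with the roles exchanged. Then $I(\hat x)+I(\hat y)$ is at most $I(x)+I(y)$ plus the two exchange costs, and $I(\hat y)\ge I(x)$.

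For (d), put $s=|x-y|(p)+|x-y|(q)$ and add the inequalities
$$I^{V+G}(y)\le I^{V+G}(x)+\Lambda(K)s+\kappa,\qquad I^V(x)\le I^V(y)+\Lambda(K)s.\qquad □$$

Let $D^K_\theta(T)\ge0$ be the largest exchange cost on $[0,T]$ at phase $\theta$ with endpoints in $B(K)$. Define
$$\Delta(V)=\inf\{D^R_\theta(T):\theta\in\mathbb T^d,\ T\ge1\}.$$

**PROPOSITION 2.5.** *For $K\ge R$, $D^K_\theta(T)\to\Delta(V)$ as $T\to\infty$, uniformly in $\theta$.*

PROOF. Clearly $D^K_\theta(T)\ge\Delta(V)$. Given $\epsilon>0$, there is $T_0$ such that $D^R_\theta(T_0)<\Delta(V)+\epsilon$ on a nonempty open set of phases. All orbits visit this set with uniformly bounded gaps. So, for large $T$, the interval $[L_0(K),T-L_0(K)]$ contains an interval $J'$ of length $T_0$ that starts at such a phase. Apply Propositions 2.1(a) and 2.4(a) to two minimizers on $[0,T]$. □

**PROPOSITION 2.6.** *Under* (D$_\tau$) *there is an integer $b\ge1$ with two properties. For small $\epsilon$, every orbit segment of duration $\epsilon^{-b}$ comes within $\epsilon$ of $0\in\mathbb T^d$. For large $T$, $\operatorname{sep}(T)\ge T^{-b}$.*

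PROOF. Take a smooth bump of integral $1$ supported in the $\epsilon$-ball, with Fourier coefficients $O((\epsilon|k|)^{-j})$ for a fixed $j>\tau+d$. Its average over any orbit segment of duration $T$ is $1+O(\epsilon^{-j}/T)$. This proves the first claim.

Next, let $|t|\le T$, $m\ne0$ and $|t\omega-m|\le1/2$. Then $|m|\le2|t||\omega|$. Choose $k\in\mathbb Z^d\setminus\{0\}$ with $k\cdot m=0$ and $|k|\le|m|$. From $|t||k\cdot\omega|\le|m||t\omega-m|$ we get $|t\omega-m|\ge c'T^{-\tau}$. □

## 3. Proofs of Propositions 1.1 and 1.2

PROOF OF PROPOSITION 1.1. The set $\Omega$ in the proof of Proposition 2.3 is a $G_\delta$ of full measure. So is $\bigcap_{t\in\mathbb Q}(\Omega-t\omega)$, and this gives (i).

For (ii), apply (1.1) with $K\ge R$ and $\epsilon<1$. The nonempty open set $\mathbb T^d\setminus E$ is visited with bounded gaps. At such a visit, away from the ends of the interval, both the approximate solution and $X_f$ are within $\epsilon$ of $X$.

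For (iii), note first that (1.1) and Proposition 2.4(b) give $\Delta(V)=0$. Denote the difference in (iii) by $\varphi_T(\theta,y,x)$. By Proposition 2.5, its oscillation over bounded $y$ tends to $0$, uniformly in $\theta$ and in bounded $x$.

Let $T'>T$ and $x,y\in B(K)$. Let $y_1,y_2\in B(S(K))$ be the positions at time $-T$ of minimizers on $[-T',0]$ from $y$ to $x$ and from $y$ to $0$. Then
$$\varphi_T(\theta,y_1,x)\le\varphi_{T'}(\theta,y,x)\le\varphi_T(\theta,y_2,x).$$
Hence the continuous functions $\varphi_T$ satisfy the uniform Cauchy criterion, and their limit does not depend on $y$. □

PROOF OF PROPOSITION 1.2. Put $V_c=V+c\arctan x$ for $|c|\le1$. Let $x,y$ be bounded entire minimizers for $V_c,V_{c'}$ at the same phase, where $c<c'$. Suppose that $y(0)>x(0)$, and let $J$ be the component of $\{y>x\}$ containing $0$.

By Proposition 2.4(d), the positive integral $\int_J(\arctan y-\arctan x)$ is finite. Thus $y-x$ tends to $0$ along a sequence approaching each infinite end of $J$. It vanishes at each finite end. The same proposition now shows that the integral is at most $0$, which is absurd.

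Hence $\max Z(\theta,V_{c'})\le\min Z(\theta,V_c)$. Every finite sum of the numbers $\Gamma(V_c)$ is therefore at most $2R$. So $\Gamma(V_c)=0$ for all but countably many $c$, and Proposition 2.3 applies. □

## 4. Basic lemma

In Sections 4–6 we assume the hypotheses of Theorem 1.3. By (N) and $r\le d-1$, there are $c_0>0$ and an unbounded set $\mathcal L$ of positive integers such that
$$\rho:=c_0L^{-1/r}<\tfrac12\operatorname{sep}(4L)\qquad(L\in\mathcal L).$$
For such $L$, the map $(t,y)\mapsto t\omega+y$ embeds $[-2L,2L]\times\{y\in\omega^\perp:|y|\le\rho\}$ in $\mathbb T^d$.

Fix a smooth function $\chi_\perp:\omega^\perp\to[0,1]$, supported in the open unit ball, with $\chi_\perp(0)=1$. For a smooth function $g(t,x)$ vanishing for $|t|\ge3L/2$, define
$$g^\sharp(t\omega+y,x)=\chi_\perp(y/\rho)\,g(t,x),$$
and let $g^\sharp=0$ outside the tube. Then $g^\sharp$ is smooth, and $g^\sharp(t\omega,x)=g(t,x)$ for $|t|\le2L$. Each derivative in $\theta$ either acts on $g$ as a derivative in $t$ or produces a factor $O(1/\rho)$. Note that
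$$L^{-1}\rho^{-r}=c_0^{-r},\qquad L^{-1}\rho^{-j}\to0\quad\text{as }L\to\infty\text{ if }j<r. \tag{4.1}$$

**LEMMA 4.1 (Basic Lemma).** *Let $\eta\in(0,1]$. There are $C_1,\gamma_0>0$, depending only on $F,\omega,A,r,\eta$, with the following property. Let $0<\gamma<\gamma_0$, $\epsilon\in(0,1)$, $\|V\|_1\le A-1$ and $\Delta(V)\ge\eta$. Let $\chi:\mathbb T^d\to[0,1]$ be smooth, with $\int\chi\ge1/2$. Then there is a smooth function $G$, supported in $\operatorname{supp}\chi\times B(S+1)$, such that*
$$\Delta(V+G)\le\Delta(V)-\gamma \tag{4.2}$$
*and, for all multi-indices with $|\beta|\le n+r$,*
$$|\partial_\theta^\alpha\partial_x^\beta G|\le\begin{cases}C_1\gamma\log(1/\gamma),&|\alpha|=r,\\ \epsilon,&|\alpha|<r.\end{cases} \tag{4.3}$$

PROOF. We work at phase $0$ on $[0,L]$. The number $L\in\mathcal L$ is taken large after all other data have been fixed. Actions and exchange costs for $V+G$ carry a tilde. Unless stated otherwise, all other notions refer to $V$.

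*Step 1. Separating functions.* Partition $B(R)$ into finitely many sets of diameter at most $\eta/(32\Lambda)$. Let $Q_1,\dots,Q_N$ be all products of four of these sets. As a function of the endpoints, the exchange cost on $[0,L]$ oscillates by at most $\eta/4$ on each $Q_i$. Call $i$ *active* if this cost is at least $\eta/2$ throughout $Q_i$.

An *$i$-pair* is a pair $(x,y)$ of $(\eta/16)$-approximate solutions on $[0,L]$ with $(x(0),x(L),y(0),y(L))\in Q_i$. For active $i$, Proposition 2.4(b) shows that every $i$-pair satisfies $|x(t)-y(t)|\ge\eta/(8\Lambda)$ for all $t$.

Since $Q_i$ is a product, the first curve of one $i$-pair and the second curve of another again form an $i$-pair. All these curves have a common modulus of continuity. Hence the union of the graphs of the first curves and the union of the graphs of the second curves are at distance at least $\eta_1$ in $\mathbb R\times\mathbb R^n$. Here $\eta_1\in(0,1)$ does not depend on $L$, $V$ or $\gamma$.

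Mollifying the indicator of the $(\eta_1/2)$-neighborhood of the second union, we get a smooth function $W_i:\mathbb R\times\mathbb R^n\to[0,1]$ such that
$$W_i(t,x(t))=0,\qquad W_i(t,y(t))=1\qquad\text{for every $i$-pair }(x,y). \tag{4.4}$$
It vanishes for $|x|\ge S+1$, and the bounds on its derivatives depend only on $\eta_1$. For inactive $i$ put $W_i=0$.

*Step 2. The perturbation.* Partition $B(S)$ into at most $(C/\gamma)^n$ sets of diameter at most $\gamma/(8\Lambda)$. Call a product of four of them a *cell*. Let $m$ be the least integer such that $2^m$ exceeds the number of cells. Then $m\le C\log(1/\gamma)$.

Divide $[0,L]$ into $N$ equal intervals $J_i$, and each $J_i$ into $m$ equal intervals $J_{ij}$ of length $\ell=L/(Nm)$. Fix a smooth function $\zeta\ge0$ of integral $1$, supported in $[1/4,3/4]$. Let $\zeta_{ij}$ be its composition with the increasing affine map of $J_{ij}$ onto $[0,1]$. By unique ergodicity, for large $L$,
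$$b_{ij}:=\int\zeta_{ij}(t)\chi(t\omega)\,dt\ge\ell/3 .$$
For signs $\sigma_{ij}=\pm1$ to be chosen below, set
$$g(t,x)=\sum_{i,j}\frac{3\gamma\sigma_{ij}}{b_{ij}}\,\zeta_{ij}(t)W_i(t,x),\qquad G=\chi\,g^\sharp .$$

The summands have disjoint supports, and their coefficients are at most $9\gamma Nm/L$ in absolute value. So (4.1) gives (4.3) for large $L$. Terms containing a derivative of $\chi$ tend to $0$, and hence $C_1$ does not depend on $\chi$. We choose $\gamma_0$ so small that $\|G\|_1\le1$ and
$$\int_0^L\max_x|G(t\omega,x)|\,dt\le3\gamma Nm\le\eta/64. \tag{4.5}$$

*Step 3. Choice of the signs.* Fix an active $i$. Call an $i$-pair *tight* if both curves have defect at most $\eta/32$ on $[0,L]$ and are minimizers on $J_i$.

For any choice of signs, both curves of a tight pair are also minimizers on $J_i$ for $V+G$. Indeed, consider a competitor on $J_i$ for one of them. If its defect is at most $\eta/32$, then inserting it gives another $i$-pair. By (4.4), the integral of $G$ along it is unchanged. If its defect exceeds $\eta/32$, then (4.5) shows that $G$ cannot compensate for this.

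For each cell that contains the four endpoints on $J_i$ of some tight pair, choose one such pair. Call these pairs *representatives*. There are fewer than $2^m$ of them, and they do not depend on the signs.

By Proposition 2.5 there is $l\ge1$ such that $D^S_\theta(l)\le\Delta(V)+\gamma$ for all $\theta$. We may assume that $l\le\ell/4$. Let $(x,y)$ be a representative, and let $[t,t+l]\subset J_i$ be an interval on which $g$ vanishes. Let $\Phi(t)$ be the perturbed action on $J_i$ of the curve that follows $x$ until time $t$, follows $y$ after time $t+l$, and is a minimizer in between. Define $\Psi(t)$ in the same way with $x$ and $y$ exchanged. With all actions taken over $J_i$,
$$\Phi(t)+\Psi(t)\le\tilde I(x)+\tilde I(y)+\Delta(V)+\gamma .$$
For two such times $t,t'$ it follows that
$$\tilde D(J_i;x,y)\le\Phi(t)+\Psi(t')-\tilde I(x)-\tilde I(y)\le\Delta(V)+\gamma+\Phi(t)-\Phi(t').$$
Exchanging $t$ and $t'$, we obtain
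$$\tilde D(J_i;x,y)\le\Delta(V)+\gamma-|\Phi(t)-\Phi(t')|. \tag{4.6}$$

Let $[t,t+l]$ and $[t',t'+l]$ be the first and last intervals of length $l$ in $J_{ij}$. By (4.4),
$$\Phi(t)-\Phi(t')=a_j(x,y)+3\gamma\sigma_{ij},$$
where $a_j(x,y)$ does not depend on any of the signs. For at least one value of $\sigma_{ij}$, this has absolute value at least $3\gamma$. We then say that this value *settles* the representative.

Choose $\sigma_{i1},\dots,\sigma_{im}$ in turn, each settling at least half of the representatives not yet settled. After $m$ steps none is left. By (4.6),
$$\tilde D(J_i;x,y)\le\Delta(V)-2\gamma\quad\text{for every representative.} \tag{4.7}$$

*Step 4. Conclusion.* Let $x,y$ be minimizers for $V+G$ on $[0,L]$ with endpoints in $Q_i$. If $i$ is inactive, then (4.5) gives
$$\tilde D([0,L];x,y)\le3\eta/4+\eta/16\le\Delta(V)-\gamma .$$

Let $i$ be active. By (4.5), the defects of $x,y$ for $V$ are at most $\eta/32$. Replacing them on $J_i$ by minimizers for $V$ gives a tight pair. So their endpoints on $J_i$ lie in a cell that has a representative. On a cell, $\tilde D(J_i;\cdot)$ oscillates by at most $\gamma$. By Proposition 2.4(a) and (4.7),
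$$\tilde D([0,L];x,y)\le\tilde D(J_i;x,y)\le\Delta(V)-\gamma .$$
Thus $\tilde D^R_0(L)\le\Delta(V)-\gamma$, and (4.2) follows. □

We now iterate the lemma. The cutoff $\chi$ lets us stop perturbing wherever the highest derivatives have become large.

**LEMMA 4.2.** *Let $\|V\|_1\le A-2$ and $\eta,\lambda\in(0,1)$. There is a smooth, compactly supported $H$ with $\|H\|_r\le\lambda$ and $\Delta(V+H)<\eta$.*

PROOF. Consider the Hilbert space of families $(h_\alpha)_{|\alpha|=r}$ with $h_\alpha\in W^{n,2}(\mathbb R^n)$. By the Sobolev inequality, we can scale its norm so that it dominates each $\sup|h_\alpha|$. For smooth, compactly supported $H$, put $P_H(\theta)=(\partial_\theta^\alpha H(\theta,\cdot))_{|\alpha|=r}$. The functions $G$ of Lemma 4.1 satisfy
$$\|P_G(\theta)\|\le\varkappa:=C_2\gamma\log(1/\gamma),$$
where $C_2$ depends only on $F,\omega,A,r,\eta$.

Put $M=\lfloor\Delta(V)/\gamma\rfloor+1$. Since $\gamma\log^2(1/\gamma)\to0$, we can fix $\gamma<\gamma_0$ with $\varkappa\le\lambda/2$ and $2M\varkappa^2\le\lambda^2/16$. Starting with $H_0=0$, we construct functions $H_k$ with the following properties.

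(C1) $\Delta(V+H_k)\le\Delta(V)-k\gamma$.

(C2) $\|P_{H_k}(\theta)\|\le\lambda$ for all $\theta$.

(C3) $\int\|P_{H_k}\|^2\,d\theta\le2k\varkappa^2$.

(C4) $|\partial_\theta^\alpha\partial_x^\beta H_k|\le k\lambda/M$ whenever $|\alpha|<r$ and $|\alpha|+|\beta|\le r$.

For $k\le M$, properties (C2) and (C4) give $\|H_k\|_r\le\lambda$. If $\Delta(V+H_k)<\eta$, we stop.

Suppose that $\Delta(V+H_k)\ge\eta$ and $k<M$. By (C3), the open set $\{\|P_{H_k}\|<\lambda/2\}$ has measure at least $3/4$. Choose a smooth $\chi:\mathbb T^d\to[0,1]$ supported in it, with $\int\chi\ge1/2$. Apply Lemma 4.1 to $V+H_k$, and put $H_{k+1}=H_k+G$.

Property (C1) is clear. Property (C2) follows from the location of the support of $G$, and (C4) holds if $\epsilon\le\lambda/M$. One integration by parts in $\theta$, together with (4.3), gives
$$\Bigl|\int\langle P_{H_k},P_G\rangle\,d\theta\Bigr|\le C(H_k)\,\epsilon .$$
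So (C3) also holds if $\epsilon$ is small enough.

Since $\Delta\ge0$, property (C1) is impossible for $k=M$. The construction therefore stops earlier. □

## 5. Narrow places

In this section we show that a small exchange cost allows us to force minimizers very close together. The distance between them will be smaller than every power of $1/L$, on a ball of phases whose radius is a fixed power of $1/L$.

**LEMMA 5.1.** *There is $C_3\ge1$, depending only on $\omega,r,n$, with the following property. Let $0<\lambda<1/C_3$. Let $V$ be smooth, with $\|V\|_1\le A-2$ and $\Delta(V)<\lambda/10$. Then for every large $L\in\mathcal L$ there is a smooth $G$ with $\|G\|_r\le C_3\lambda$ such that the following holds.*

*Suppose that $|\theta|\le L^{-9}$, and that $G'$ is smooth with*
$$\|G'\|_1\le1,\qquad |G'|+|G'_x|+|G'_{xx}|\le L^{-9}. \tag{5.1}$$
*Then any two minimizers $x,y$ for $f_\theta^{V+G+G'}$ on $[-L,L]$, with endpoints in $B(R)$, satisfy*
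$$\min|x-y|\le\exp(-L^{1/(3r)}).$$

PROOF. The constants $c,C$ in this proof may depend on $V$ and $\lambda$, but not on $L,\theta,G'$. Write $f=f^V_0$, and fix a bounded entire minimizer $x^*$ for $f$. By the Euler equation, each derivative of $x^*$ is bounded. Put
$$s=L^{-1/(3r)},\qquad\mu=\frac{\lambda}{Ls^2},\qquad\kappa=L^{-6}.$$

Fix a smooth function $w$ with $w(z)=|z|^2$ for $|z|\le1$, $1\le w(z)\le2$ for $|z|\ge1$, and $w(z)=2$ for $|z|\ge2$. Fix a smooth cutoff $\zeta_0:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-3/2,3/2]$. Define
$$g(t,x)=\frac\lambda L\,\zeta_0(t/L)\,w\Bigl(\frac{x-x^*(t)}s\Bigr),\qquad G=g^\sharp .$$
The derivatives of $g$ of order $j$ are $O(L^{-1}s^{-j})$, and $\rho/s\to0$. By (4.1), all contributions to $\|G\|_r$ tend to $0$ except those in which $r$ derivatives fall on $\chi_\perp$. This gives $\|G\|_r\le C_3\lambda$.

Put $f_1=f_0^{V+G}$ and $\tilde f=f_\theta^{V+G+G'}$. On $[-L,L]$ we have $f_1=f+g$. On bounded sets of $(x,u)$, the second derivatives of $f_1$ and $\tilde f$ in $(x,u)$ are bounded uniformly in $L$. On such sets, $\tilde f-f_1$ is $O(L^{-8})$. So are its first and second derivatives in $(x,u)$ and its derivative $\partial_t\partial_u$. In particular, the minimizers in the statement are $\kappa$-approximate solutions for $f_1$.

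We use the following inequality twice. Let $z_1,z_2$ be curves on $[p,q]$ with bounded positions and velocities, where $q-p>2$. Put $\xi=z_2-z_1$. Let $\pi$ be the piecewise linear function that equals $0$ at $p,q$ and $1$ on $[p+1,q-1]$. For either $f_1$ or $\tilde f$,
$$I(z_1+\pi\xi)+I(z_2-\pi\xi)-I(z_1)-I(z_2)\le C\int_{[p,p+1]\cup[q-1,q]}(|\xi|^2+|\xi'|^2). \tag{5.2}$$
Indeed, the integrands cancel on $[p+1,q-1]$, and the first-order Taylor terms cancel on the two end intervals.

Let $y$ be a minimizer as in the statement. In Steps 1 and 2 put $\xi=y-x^*$ and $\mathcal E(p,q)=\int_p^qg(t,y(t))\,dt$.

*Step 1. A first bound.* By Proposition 2.5, fix $l\ge1$ such that $D^S_{\theta'}(l)<\lambda/10$ for $V$ and all $\theta'$. Proposition 2.4(c) gives a curve $\hat x$ with the endpoints of $y$, equal to $x^*$ on $[-L+l,L-l]$, whose $f$-action exceeds that of $y$ by at most $\lambda/5$. The integral of $g$ along $\hat x$ is at most $4\lambda l/L$. Hence
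$$\mathcal E(-L,L)\le\lambda/5+4\lambda l/L+\kappa<\lambda/4 .$$
We have $g(t,y(t))\ge\lambda/L$ wherever $|\xi|\ge s$. So each of $[-L,-3L/4]$ and $[3L/4,L]$ contains a time at which $|\xi|<s$. Proposition 2.4(d), applied between these times, gives
$$\mathcal E(-3L/4,3L/4)\le Cs. \tag{5.3}$$

*Step 2. Closeness to $x^*$.* Apply (5.2) to $f_1$ with $z_1=x^*$ and $z_2=y$. Since $x^*$ is a minimizer for $f$, and $g\ge0$ vanishes along $x^*$, we get
$$\mathcal E(p+1,q-1)\le\kappa+C\int_{[p,p+1]\cup[q-1,q]}(|\xi|^2+|\xi'|^2). \tag{5.4}$$

The curve $x^*$ solves the Euler equation of $f_1$, and $y$ solves it up to $O(L^{-8})$. Therefore $|\xi''|\le C(|\xi|+|\xi'|+\kappa)$. Let $J\subset[-L,L]$ be a unit interval and put $M=\max_J|\xi|$. For $0<h\le1/2$,
$$\max_J|\xi'|\le2M/h+h\max_J|\xi''|.$$
A small fixed $h$ gives $\max_J|\xi'|\le C(M+\kappa)$.

If $M\ge\kappa$, it follows that $|\xi|\ge M/2$ on a subinterval of length $c$. Then $\mathcal E(J)\ge c_1\mu\min\{M^2,s^2\}$ for some $c_1>0$. Since $\mu s^2=\lambda/L$, we conclude in all cases that
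$$\mathcal E(J)<c_1\lambda/L\quad\Longrightarrow\quad\max_J(|\xi|^2+|\xi'|^2)\le C(\mathcal E(J)/\mu+\kappa^2). \tag{5.5}$$

Put $k=\lfloor L\sqrt s\rfloor$, and let $L/2+k\le T\le3L/4$. Each of $[-T,-T+k]$ and $[T-k,T]$ contains a unit interval $J$ with $\mathcal E(J)\le\mathcal E(-T,T)/k$. By (5.3) this is $O(\sqrt s/L)$, so (5.5) applies. Since $k\mu\to\infty$, inequality (5.4) gives, for large $L$,
$$\mathcal E(-T+k,T-k)\le2\kappa+\tfrac12\mathcal E(-T,T).$$
We can iterate this at least $cs^{-1/2}$ times, and so $\mathcal E(-L/2,L/2)\le5\kappa$. Now (5.5) and $\mu\ge\lambda/L$ yield
$$|y-x^*|+|y'-(x^*)'|\le L^{-2}\quad\text{on }[-L/2,L/2]. \tag{5.6}$$

*Step 3. Comparison of two minimizers.* Let $2\le T\le L/2$, and let $Q$ be the second variation of the $f$-action at $x^*$ on $H^1_0([-T,T];\mathbb R^n)$. Minimality gives $Q\ge0$, and (A.i) gives $Q(v)\ge c\|v\|_{H^1}^2-C\|v\|_{L^2}^2$. As $\mu\to0$, a convex combination of these inequalities gives
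$$Q(v)+2\mu\|v\|_{L^2}^2\ge c\mu\|v\|_{H^1}^2 .$$

Let $z$ be a curve with $|z-x^*|+|z'-(x^*)'|\le5L^{-2}$. Near its graph, $g=\mu|x-x^*(t)|^2$. So the second variation for $\tilde f$ at $z$ differs from the left side above by $O(L^{-2})\|v\|_{H^1}^2$. Since $L^{-2}=o(\mu)$, it is at least $c\mu\|v\|_{H^1}^2$, with a smaller $c$.

Now let $x,y$ be two minimizers as in the statement. Put $\xi=y-x$ and $e(T)=\int_{-T}^T(|\xi|^2+|\xi'|^2)$. By (5.6), the preceding bound holds on the whole segment from $x$ to $x+\pi\xi$, where $\pi$ is the cutoff for $[-T,T]$. As $x$ is a critical point,
$$I(x+\pi\xi)-I(x)\ge c\mu\,e(T-1).$$
Also $I(y-\pi\xi)\ge I(y)$. By (5.2),
$$c\mu\,e(T-1)\le C\bigl(e(T)-e(T-1)\bigr).$$
Iterating, as in the hole-filling method [13], we obtain $e(1)\le\exp(-c\mu L)=\exp(-c\lambda s^{-2})$. For large $L$ this gives $\min|x-y|\le\exp(-1/s)$. □

## 6. Proof of Theorem 1.3

By Propositions 2.2 and 2.3 and Baire's theorem, it suffices to show that the open set $\{\Gamma<\epsilon\}$ is dense in $\mathcal V^r$ for every $\epsilon>0$.

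Fix $V_0\in\mathcal V^r$ and $\lambda\in(0,1/C_3)$, and put $A=\|V_0\|_1+4$. Smooth functions are dense in $\mathcal V^r$, by mollification and a partition of unity. So Lemma 4.2 gives a smooth $V$ with $\|V-V_0\|_r\le2\lambda$ and $\Delta(V)<\lambda/10$. For large $L\in\mathcal L$, take $G$ from Lemma 5.1. With $b$ from Proposition 2.6, set
$$l=L^{9b+1},\qquad h=l^{-b-1},\qquad\nu=h^rL^{-10},\qquad\delta=4\Lambda\exp(-L^{1/(3r)}).$$

For each phase $\theta$, the interval $[L_0(R),l-L_0(R)]$ contains an interval $[t_0-L,t_0+L]$ such that $\theta+t_0\omega$ is within $L^{-9}$ of $0$. By Lemma 5.1 and Proposition 2.4(b), every potential $V+G+G'$ with $G'$ as in (5.1) satisfies
$$D^R_\theta(l)\le\delta/2\quad\text{for all }\theta\in\mathbb T^d. \tag{6.1}$$

We choose $G'$ at random. Let $\theta_k$ run over the grid $h\mathbb Z^d/\mathbb Z^d$. Put $\chi_k(\theta)=\chi_0((\theta-\theta_k)/h)$, where $\chi_0\ge0$ is smooth, equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $\Pi:\mathbb R^n\to\mathbb R^n$ be smooth and compactly supported, with $\Pi(x)=x$ on $B(R)$. Define
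$$G'(\theta,x)=\sum_k\chi_k(\theta)\,\xi_k\cdot\Pi(x),$$
where all coordinates of all the vectors $\xi_k$ are independent and uniform on $[-\nu,\nu]$. The supports of the $\chi_k$ have bounded overlap. Hence $\|G'\|_r=O(L^{-10})$, and (5.1) holds for large $L$.

Fix $\theta$, and choose $k$ with $\theta-\theta_k\in[-h/2,h/2]^d$. We have $h=o(\operatorname{sep}(l+1))$. So, within $|t|\le l+1$, the function $\chi_k(\theta+t\omega)$ vanishes unless $|t|\le Ch$. Its integral $m$ over this interval is at least $ch$.

Fix a coordinate $i$ and all random variables except $\xi=\xi_{k,i}$. Consider
$$\Phi(\xi)=U_\theta^{V+G+G'}(-l-1,l+1,0,0),\qquad\xi\in\mathbb R .$$
This is an infimum of affine functions with slopes $O(m)$, so it is $Cm$-Lipschitz.

Let $|\xi|\le\nu$, and let $x$ be a bounded entire minimizer for this value of $\xi$. Apply Proposition 2.4(c) with $y$ a minimizer from $0$ to $0$ and $[p',q']=[-1,1]$. The relevant endpoints all lie in $B(R)$. By (6.1), we obtain a $\delta$-approximate solution from $0$ to $0$ that coincides with $x$ on $[-1,1]$. The slope of its action with respect to $\xi$ is
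$$\int_{-1}^1\chi_k(\theta+t\omega)\,x_i(t)\,dt=m\bigl(x_i(0)+O(h)\bigr).$$

Put $\sigma=\sqrt\delta$. Use this curve as a competitor at $\xi-\sigma$. Use the curve built from another bounded entire minimizer $\bar x$ as a competitor at $\xi+\sigma$. Adding the two inequalities gives
$$\sigma m\bigl(x_i(0)-\bar x_i(0)-Ch\bigr)\le2\Phi(\xi)-\Phi(\xi+\sigma)-\Phi(\xi-\sigma)+2\delta .$$
By the Lipschitz bound and cancellation,
$$\int_{-\nu}^{\nu}[2\Phi(\xi)-\Phi(\xi+\sigma)-\Phi(\xi-\sigma)]\,d\xi\le Cm\sigma^2 .$$
Take the supremum over $x,\bar x$, average, and sum over $i$. We obtain, uniformly in $\theta$,
$$\mathbb E\operatorname{diam}Z(\theta,V+G+G')\le C\bigl(h+\sqrt\delta/\nu+\sqrt\delta/h\bigr).$$

The numbers $h$ and $\nu$ are fixed powers of $1/L$, while $\delta$ decays faster than every such power. So the right side is less than $\epsilon$ for large $L$. By Fubini's theorem, some choice of $G'$ satisfies $\Gamma(V+G+G')<\epsilon$. Finally,
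$$\|V+G+G'-V_0\|_r\le(2+C_3)\lambda+O(L^{-10}),$$
which can be made arbitrarily small. □

## 7. Proof of Theorem 1.4

Write $x=(z,x^\circ)\in\mathbb C\times\mathbb R^{n-2}$ and $Jx=(i\pi\omega_1z,0)$. The function
$$F(\theta,x,u)=|u-Jx|^2+|z^2-e^{2\pi i\theta_1}|^2+|x^\circ|^2$$
satisfies (A.i)–(A.iii). Let $O(\theta)(z,x^\circ)=(e^{i\pi\theta_1}z,x^\circ)$. This rotation is defined on the double cover $\tilde{\mathbb T}=\mathbb R^d/(2\mathbb Z\times\mathbb Z^{d-1})$. The substitution $x=O(\theta+t\omega)w$ turns the integrand into
$$|w'|^2+P(w)+\tilde V(\theta+t\omega,w),$$
where $P(z,x^\circ)=|z^2-1|^2+|x^\circ|^2$ and $\tilde V(\theta,w)=V(\theta,O(\theta)w)$. The zeros of $P$ are $\pm w_0=(\pm1,0)$, and the Hessian there is $\operatorname{diag}(8,8,2,\dots,2)$. Let $\nu=\|V\|_d$ be small, and write $\partial_\omega=\omega\cdot\nabla_\theta$.

*Step 1. An invariant torus.* We solve
$$2\partial_\omega^2Y=\nabla P(Y)+\tilde V_w(\theta,Y)\quad\text{on }\tilde{\mathbb T}. \tag{7.1}$$
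The operator $\mathcal G=(P''(w_0)-2\partial_\omega^2)^{-1}$ is convolution along the flow with an exponentially decaying kernel. Thus $\mathcal G$, $\partial_\omega\mathcal G$ and $\partial_\omega^2\mathcal G$ are bounded on each $C^j(\tilde{\mathbb T})$. With $Y=w_0+y$, equation (7.1) becomes
$$y=-\mathcal G\bigl[\nabla P(w_0+y)-P''(w_0)y+\tilde V_w(\cdot,w_0+y)\bigr].$$
The right side preserves a ball of radius $C\nu$ in $C^{d-1}$, and it is a contraction of this ball in the uniform norm. Its iterates converge to a solution for which $y$, $\partial_\omega y$ and $\partial_\omega^2y$ are $O(\nu)$ in $W^{d-1,\infty}$.

*Step 2. The action along the torus.* Put $h=|\partial_\omega Y|^2+P(Y)+\tilde V(\cdot,Y)$, and let $\bar h=O(\nu)$ be its mean. We claim that
$$h-\bar h=\partial_\omega b\quad\text{for a continuous function }b=O(\nu). \tag{7.2}$$
By (7.1), $\nabla h=\mathbf a+\partial_\omega\mathbf b$ in the sense of distributions, where
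$$\mathbf a_j=\tilde V_{\theta_j}(\cdot,Y),\qquad\mathbf b_j=2\,\partial_\omega Y\cdot\partial_{\theta_j}Y .$$
Here $\mathbf a=O(\nu)$ in $H^{d-1}$ and $\mathbf b=O(\nu)$ in $L^\infty$.

Let $\mathcal T$ be the divergence followed by the inverse Laplacian. It is convolution with an integrable kernel, and
$$h-\bar h=\mathcal T\mathbf a+\partial_\omega\mathcal T\mathbf b .$$
The function $\mathcal T\mathbf b$ is continuous and $O(\nu)$. The function $\mathcal T\mathbf a$ has mean zero and is $O(\nu)$ in $H^d$.

For the latter we use Rüssmann's argument [12]. The frequencies $k$ of $\tilde{\mathbb T}$ lie in $\frac12\mathbb Z^d$. By (D$_\tau$), the numbers $k\cdot\omega$ with $|k|\le N$ are $cN^{-\tau}$-separated. Hence $\sum_{0<|k|\le N}|k\cdot\omega|^{-2}\le CN^{2\tau}$. Since $\tau<d$, a dyadic summation gives
$$\sum_{k\ne0}|k|^{-2d}|k\cdot\omega|^{-2}<\infty .$$
By the Cauchy–Schwarz inequality, the Fourier series of $\partial_\omega^{-1}\mathcal T\mathbf a$ converges absolutely and is $O(\nu)$. This proves (7.2). By mollification, (7.2) holds along every orbit.

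*Step 3. Minimality.* Let $e_1=(1,0,\dots,0)\in\mathbb R^d$ and $\Sigma=O(e_1)$. Then $P(\Sigma w)=P(w)$ and $\tilde V(\theta+e_1,w)=\tilde V(\theta,\Sigma w)$. Hence
$$w_+(t)=Y(\theta+t\omega),\qquad w_-(t)=\Sigma Y(\theta+e_1+t\omega)$$
both solve the Euler equation at phase $\theta$. They stay within $O(\nu)$ of $\pm w_0$. By (7.2), the integrand along them equals $\bar h+b_\pm'(t)$ with $b_\pm=O(\nu)$. The constant $\bar h$ is the same for both.

Fix small closed balls $B_\pm$ centered at $\pm w_0$ on which $P''\ge\mathrm{Id}$. Fix smooth cutoffs $\chi_\pm$ with disjoint compact supports, equal to $1$ near $B_\pm$. Put
$$\Theta(t,w)=\sum_\pm\chi_\pm(w)\bigl[b_\pm(t)+2w_\pm'(t)\cdot(w-w_\pm(t))\bigr].$$
Subtracting $\bar h+\Theta_t+\Theta_w\cdot w'$ from the integrand does not change its minimizers. Write $P^t=P+\tilde V(\theta+t\omega,\cdot)$. For $w\in B_\pm$, the new integrand equals
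$$|w'-w_\pm'|^2+P^t(w)-P^t(w_\pm)-\nabla P^t(w_\pm)\cdot(w-w_\pm).$$
This is nonnegative, because $P^t$ is convex on $B_\pm$ for small $\nu$. Outside the two balls, the new integrand is at least $|w'|^2+c-C\nu(1+|w'|)>0$.

The new integrand vanishes along $w_\pm$, so both curves are entire minimizers. Thus $x_\pm=O(\theta+t\omega)w_\pm$ have the required properties. □

## 8. Proof of Theorem 1.5

Choose $\rho_0>0$ such that $(t,y)\mapsto t\omega+y$ embeds $[-10,10]\times\{y\in\omega^\perp:|y|\le\rho_0\}$ in $\mathbb T^d$. Let $\chi\ge0$ be smooth and supported in the image of $\{|t|<1,\ |y|<\rho_0\}$, with $\int_{-1}^1\chi(t\omega)\,dt=100$. Let $\beta\ge0$ be smooth and supported in $\{1<|x|<3\}$, with $\beta(x_0)=1$ at a point of norm $2$. The function
$$F(\theta,x,u)=|u|^2+|x|^2-\chi(\theta)\beta(x)$$
satisfies (A.i)–(A.iii). Let $V\in\mathcal V^1$ with $\|V\|_0\le2^{-8}$.

Let $x$ be a minimizer on $[p,q]$, where $q-p\le8$, and suppose that $\chi\beta$ vanishes along it. Let $v$ solve $v''=v$ with the same endpoints. Comparing actions, and using $\chi\beta\ge0$, we get
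$$\|x-v\|_{H^1}^2=\|x\|_{H^1}^2-\|v\|_{H^1}^2\le2(q-p)\|V\|_0\le1/16 .$$
Hence
$$|x(t)|\le e^{p-t}|x(p)|+e^{t-q}|x(q)|+1/4\qquad(p\le t\le q). \tag{8.1}$$

Now let $x$ be a bounded entire minimizer and put $M=\sup|x|$. If $|x(t)|>3$, apply (8.1) on the largest interval in $[t-2,t+2]$ that contains $t$ and on which $|x|\ge3$. This gives $M\le2\max\{3,e^{-2}M\}+1/4$, so $M<7$. A second application of (8.1) shows that
$$|x(t)|<2/3\quad\text{if }\chi\beta\text{ vanishes along }x\text{ on }[t-4,t+4]. \tag{8.2}$$

Suppose that $f^V_\theta$ has the turnpike property for some $\theta$. Let $x,\bar x$ be bounded entire minimizers at an arbitrary phase $\theta_*$. Given $\epsilon>0$, take $\delta$ and $L\ge1$ from the turnpike property with $K=7$. Choose $t_0\ge L$ with $\theta+t_0\omega$ so close to $\theta_*$ that $x(\cdot-t_0)$ and $\bar x(\cdot-t_0)$ are $\delta$-approximate solutions for $f^V_\theta$ on $[t_0-L,t_0+L]$. Then $|x(0)-\bar x(0)|\le2\epsilon$.

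Thus $Z(\theta_*,V)$ is a single point $X(\theta_*)$ for every $\theta_*$. By Proposition 2.2 the function $X$ is continuous, and $t\mapsto X(\theta_*+t\omega)$ is the bounded entire minimizer at phase $\theta_*$.

For $y\in\omega^\perp$ with $|y|\le\rho_0$, put $m(y)=\max_{|t|\le5}|X(y+t\omega)|$. Suppose that $m(y)\le1$ or $|y|=\rho_0$. Then $\chi\beta$ vanishes along this curve for $|t|\le9$, and (8.2) gives $m(y)<2/3$. So the continuous function $m$ omits the interval $[2/3,1]$ and is less than $2/3$ on the boundary of the ball. Hence $m(0)<2/3$.

The action of $t\mapsto X(t\omega)$ on $[-5,5]$ is therefore at least $-1$. Consider the competitor that equals $x_0$ on $[-1,1]$ and is linear on the two remaining intervals. Its action is at most $51-100<-1$. This contradicts minimality and proves the theorem. □
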